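# The Perceptron Has Constant Surrogate Regret on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-separable data, the mistake bound of the Perceptron exceeds the surrogate loss of a comparator by a term of order $\sqrt T$. Recent algorithms remove this term by randomizing, which is necessary against an adversary. We show that on i.i.d. data the unmodified Perceptron already removes it. Its expected number of mistakes exceeds the logistic loss of any fixed comparator by $O(\rho^2\ln\rho)$, where $\rho\ge2$ bounds the product of the comparator and feature norms. This is independent of the horizon, the dimension and the number of classes, and no algorithm can improve it by more than the logarithm. The proof replaces the number of mistakes in Novikoff's inequality by a measure of how often two independent runs disagree.

Among binary convex margin losses, the Perceptron has a horizon-free bound exactly for those that never vanish. For the hinge loss, a margin of order $\ln T$ reduces its regret from polynomial to logarithmic. The same argument bounds the error of the ordinary support vector machine by the comparator's hinge risk plus $O(\rho^2\ln T/T)$.

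## 1 Introduction

In online classification a learner holds weights $W_t\in\mathbb R^d$. In round $t=1,\dots,T$ it sees an input $x_t$, predicts one of $K$ labels $y'_t$, and then sees the true label $y_t$. Label $k$ has score $\langle W_t,\phi(x_t,k)\rangle$. Multiclass classification uses $\phi(x,k)=e_k\otimes x$, binary classification uses $\phi(x,k)=kx/2$ with $k\in\{-1,1\}$, and structured prediction uses a general $\phi$. For an example $\omega=(x,y)$ we write
$$z_k(\omega)=\phi(x,y)-\phi(x,k),$$
and we assume $\|z_k(\omega)\|\le X$.

We take the examples $\omega_t=(x_t,y_t)$ to be i.i.d. from an otherwise arbitrary distribution $\mathcal D$. Let $M_T$ be the number of mistakes, and let $\mathcal L(U)=\mathbb E[\ell(U,\omega)]$ be the risk of a comparator $U$ under a surrogate loss $\ell$. We bound the surrogate regret
$$\mathcal R_T(U)=\mathbb E[M_T]-T\mathcal L(U).$$
The comparator may depend on $\mathcal D$ and $T$, but not on the sample. We write $\rho=X\|U\|$.

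The classical analysis of the Perceptron gives $\mathcal R_T=O(\rho\sqrt T)$. On adversarial sequences no deterministic learner does better, as $x_t=e_t$ and $y_t=-y'_t$ shows. The constant bounds of van der Hoeven [2020], Sakaue et al. [2024] and Razawy et al. [2026] therefore use randomized predictions.

Razawy et al. [2026] also noticed that the Perceptron can beat its classical bound. Their Theorem 1 charges only for updates that flip the prediction on the current example. It gives constant regret on the sequence $x_t=1/2$ in which every fifth label is negative. If instead each label is negative independently with probability $1/5$, flips occur on a constant fraction of rounds, and their bound is again of order $\sqrt T$.

We show that the robustness they noticed holds for every distribution. It comes from *stability across runs*. When independent runs of the Perceptron disagree on an example, the sample has already randomized the prediction, and a surrogate gap appears. When they agree, the update is nearly a fixed function of the example, and we prove that such updates add little to the *mean* of the weights. This gives the following results.

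**Constant surrogate regret for the logistic loss.** The multiclass or structured Perceptron satisfies (Theorem 3)
$$\mathcal R_T(U)\le C\big(\rho+\rho^2\ln(e+\rho)\big)$$
for a universal constant $C$. Every algorithm suffers $\Omega(\rho^2)$ on some i.i.d. problem. The Perceptron is thus nearly optimal while being deterministic, parameter-free, and in need of only one argmax per round.

**Which losses allow constant regret.** In binary classification, a convex margin loss gives the Perceptron a horizon-free bound if and only if it is everywhere positive (Theorem 5). For powers $q>1$ of the hinge loss the regret is $O(\ln T)$, and it can be $\Omega(\sqrt{\ln T/\ln\ln T})$. For the hinge loss itself it can be $\Omega(T^{1/3})$, and a margin of order $X^2\ln T$ brings it down to $O(\ln T)$ (Theorems 6 and 7).

**Batch setting.** Razawy et al. [2026] obtain a fast rate against the hinge risk by randomizing the support vector machine (SVM) near its decision boundary. We obtain that rate, up to a factor $\ln T$, for the SVM classifier itself (Theorem 8).

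**Organization.** Section 2 states the main inequality. Sections 3 and 4 apply it to the logistic loss and to binary margin losses, and Section 5 treats the SVM. Proofs are in the appendices.

*Table 1: Upper bounds on the surrogate regret, for $\rho\ge2$.*

| Reference | Predictions | Data | Loss | Bound |
|---|---|---|---|---|
| Sakaue et al. [2024] | randomized | arbitrary | logistic | $O(\rho^2)$ |
| Razawy et al. [2026] | randomized | arbitrary | binary hinge | $O(\rho^2)$ |
| Classical | Perceptron | arbitrary | logistic, hinge | $O(\rho\sqrt T)$ |
| Theorem 3 | Perceptron | i.i.d. | logistic | $O(\rho^2\ln\rho)$ |
| Theorem 6 | Perceptron | i.i.d. | binary hinge, $q>1$ | $O(\rho^2\ln T)$ |
| Theorem 7 | Perceptron with margin | i.i.d. | binary hinge | $O(\rho^2\ln T)$ |

### 1.1 Further Related Work

The Perceptron is due to Rosenblatt [1958] and its analysis on separable data to Novikoff [1962]. Multiclass and structured versions appear in Crammer and Singer [2003] and Collins [2002]. The non-separable bounds of Freund and Schapire [1999], Gentile [2003], Mohri and Rostamizadeh [2013] and Beygelzimer et al. [2017] all contain a term that grows like $\sqrt T$ when the comparator has constant positive risk. On a finite set of examples the weights stay bounded [Block and Levin, 1970]. That gives a horizon-free bound whose constant depends on the set, whereas ours is uniform over distributions.

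The surrogate gap was introduced by van der Hoeven [2020]. Sakaue et al. [2024] extended it to structured prediction, and Shibukawa et al. [2025] to delayed feedback. Sakaue et al. point out that argmax decoding can leave an arbitrarily small gap in a single round. Our argument instead finds the gap in the distribution of a whole run.

Fast rates for the SVM are known under noise conditions [Steinwart and Scovel, 2007, Blanchard et al., 2008] and on separable data [Hanneke and Kontorovich, 2026]. We assume neither.

Several ingredients of our proofs are borrowed. Reading updates as dual variables follows Shalev-Shwartz and Singer [2007]. Our auxiliary process has the form of the semi-stochastic least-squares recursion used by Bach and Moulines [2013], and Alweiss et al. [2021] also use a linear restoring force to keep a walk small in every direction. The leave-one-out step for the SVM follows Bousquet and Elisseeff [2002], Koren and Levy [2015] and Razawy et al. [2026].

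**Notation.** Norms are Euclidean, $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. The letters $C,c$ denote positive universal constants that may change between lines. We have not optimized them, and the values of $C$ that the proofs give are large. Ties are broken by a fixed rule, which in the binary case is $\operatorname{sign}(0)=-1$.

## 2 Stability Across Runs

We analyze Algorithm 1. With $\theta=0$ it is the classical Perceptron. With $\theta=1$ and two labels it is the version studied by Razawy et al. [2026].

> **Algorithm 1** Perceptron with margin $\theta\ge0$
>
> Set $W_1=0$. For $t=1,\dots,T$:
> 1. Predict $y'_t\in\arg\max_k\langle W_t,\phi(x_t,k)\rangle$ and observe $y_t$.
> 2. If $y'_t\ne y_t$, select $k_t=y'_t$.
> 3. Otherwise let $j$ be the highest-scoring wrong label. Select $k_t=j$ if $\langle W_t,z_j(\omega_t)\rangle<\theta$, and $k_t=y_t$ if not.
> 4. Set $W_{t+1}=W_t+z_{k_t}(\omega_t)$.

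For $\theta=0$, the classical proof bounds the regret by a multiple of $\langle U,W_{T+1}\rangle$. It then applies Novikoff's inequality $\|W_{T+1}\|^2\le X^2M_T$. Since $U$ does not depend on the sample, it is enough to bound
$$B=\|\mathbb E[W_{T+1}]\|.$$

**Definition 1 (Instability).** Let $p_k(\omega)=\frac1T\sum_{t=1}^T\Pr(k_t=k\mid\omega_t=\omega)$, and define
$$\Delta=T\,\mathbb E\sum_{k\ne y}p_k(1-p_k),\qquad H=T\,\mathbb E\sum_{k\ne y}p_k\ln\frac1{p_k}.$$

Always $\Delta\le H$. To interpret $\Delta$, stop two independent runs at independent uniformly random rounds and show both the same fresh example. They select different labels with probability between $\Delta/T$ and $2\Delta/T$.

Let $G$ be the expected number of rounds with $y'_t=y_t\ne k_t$, so that $G=0$ when $\theta=0$. Let $\bar z=\sum_kp_kz_k$. By definition,
$$\mathbb E[M_T]+G=T\,\mathbb E[1-p_y],\qquad \mathbb E[W_{T+1}]=T\,\mathbb E[\bar z].\tag{1}$$

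**Theorem 2 (Novikoff's inequality for the mean).** For every $\mathcal D$, $T$ and $\theta\ge0$,
$$B^2\le4\theta G+6XB+X^2\big(4H+C\Delta\ln(e+B/X)\big).$$

The number of mistakes does not appear in this bound. For an illustration, let $x$ be uniform on $d\gg T$ orthonormal vectors, with $y=1$ and $\theta=0$. The Perceptron errs in almost every round and $\|W_{T+1}\|^2\approx T$, yet $B^2\approx T^2/d\approx2\Delta$. The same example shows why the comparator must be fixed in advance: against $U=W_{T+1}/\sqrt T$ the regret is of order $\sqrt T$.

The proof, in Appendix A, subtracts from $W_t$ a centered process $\xi_t$. This process receives the update that the Perceptron usually makes on the current example, so the noise of those updates cancels in $W_t-\xi_t$. A weak restoring force keeps $\xi_t$ small in every fixed direction, which makes the unusual updates cheap. The cost of the force is paid by the negative margins of the Perceptron's mistakes, which Novikoff's proof discards.

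## 3 Logistic Loss

As in earlier work on surrogate regret, we use the base-2 logistic loss
$$\ell(U,\omega)=\log_2\sum_ke^{-\langle U,z_k(\omega)\rangle}.$$
Its gap to the zero-one loss contains a multiple of $H$. Appendix B shows that
$$\mathcal R_T(U)\le\frac{\|U\|B-H-G}{2\ln2}.\tag{2}$$
Theorem 2 says that $B$ is roughly at most $X\sqrt H$ when $\theta=0$. The right side of (2) is therefore bounded, however unstable the algorithm is.

**Theorem 3 (Logistic loss).** For every $\mathcal D$, $T$, $\theta\ge0$ and $U$, Algorithm 1 satisfies
$$\mathcal R_T(U)\le C\big(\rho+\rho^2\ln(e+\rho)+\theta\|U\|^2\big).$$
Conversely, for every integer $T\ge1$ and every possibly randomized learner, there are a binary i.i.d. problem and a comparator with $\rho^2=4T$ and $\mathcal R_T(U)\ge\rho^2/32$.

The bound does not depend on $K$, so it applies to exponentially large label sets. There $\ell$ is the base-2 loss of a conditional random field, and the learner competes with it without computing marginals or drawing samples.

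**Corollary 4 (Delayed feedback).** Suppose that labels arrive after delays fixed in advance, with at most $D$ outstanding at any prediction. Feed the examples to Algorithm 1 in order of arrival, and predict in round $t>D$ with its $(t-D)$-th iterate. The surrogate regret is at most $D$ plus the upper bound of Theorem 3.

Indeed, that iterate is available in round $t$, is independent of $\omega_t$, and is distributed as $W_{t-D}$. This is the queueing idea of Joulani et al. [2013]. For comparison, the bound of Razawy et al. [2026] on arbitrary sequences is $O((D+1)\rho^2)$.

## 4 Hinge Loss and Other Margin Losses

We now take binary labels and $\ell(U,\omega)=\psi(y\langle U,x\rangle)$, where $\psi:\mathbb R\to[0,\infty)$ is convex and non-increasing with $\psi(0)=1$. For fixed $X$ and $\theta$, let $\mathcal R_T^\star(\rho)$ be the supremum of $\mathcal R_T(U)$ over all dimensions, all distributions and all comparators with $X\|U\|\le\rho$.

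**Theorem 5 (Characterization).** Fix any $\theta\ge0$.

1. If $\psi$ is everywhere positive, then $\sup_T\mathcal R_T^\star(\rho)<\infty$ for every $\rho$.
2. If $\psi(u_0)=0$, then $\mathcal R_T^\star(4u_0)\ge c\sqrt{\ln T/\ln\ln T}$ for all large $T$.

In the lower bound, a very large family of examples detects the random fluctuation of the weights and converts it into a systematic drift. Each member of the family is rarely misclassified, so the family contributes much more to $H$ than to $\Delta$.

The powers of the hinge loss fall under the second case, but their regret grows slowly.

**Theorem 6 (Powers of the hinge loss).** Let $\psi(u)=(1-u)_+^q$ with $q>1$. There is a constant $C_q$, depending only on $q$, such that for every $\theta\ge0$,
$$\mathcal R_T(U)\le C_q\big(\rho+\rho^2\ln(eT)+\theta\|U\|^2\big).$$

For $q=1$ the loss has no curvature, and the margin of the algorithm has to supply the gap.

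**Theorem 7 (Hinge loss).** Let $\psi(u)=(1-u)_+$.

1. If $\theta=0$, then $\mathcal R_T^\star(2)\ge T^{1/3}/8-C$, already for distributions on two points in the plane.
2. There is a universal $C_0$ such that $\theta\ge C_0X^2\ln(eT)$ implies $\mathcal R_T(U)\le C(\rho+\theta\|U\|^2)$.

Proofs are in Appendix C. We do not know whether the logarithm in Theorem 3 is needed, or where the rate in Theorem 6 lies between $\sqrt{\ln T/\ln\ln T}$ and $\ln T$. The hinge loss with a constant positive margin also remains open.

## 5 Empirical Risk Minimization

The soft-margin SVM is
$$\widehat W=\arg\min_W\ \sum_{t=1}^T(1-y_t\langle W,x_t\rangle)_++\frac\theta2\|W\|^2.$$
Its regularization parameter plays the role of the margin, and its dual variables play the role of the updates.

**Theorem 8 (SVM).** There is a universal $C_0$ such that, if $\theta\ge C_0X^2\ln(eT)$, then for every $U$,
$$\Pr\big(\operatorname{sign}\langle\widehat W,x\rangle\ne y\big)\le\mathbb E(1-y\langle U,x\rangle)_++C\,\frac{\rho+\theta\|U\|^2}{T+1}.$$
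The probability is over the sample and a fresh example $(x,y)$.

The leading constant is one, as in Theorem 9 of Razawy et al. [2026], and the predictor is a halfspace. The proof is in Appendix D.

## A Details of Stability Across Runs (Section 2)

Replacing $(\phi,\theta,U)$ by $(\phi/X,\theta/X^2,XU)$ changes neither predictions nor losses. We therefore assume $X=1$ in all upper bounds.

Let $k^*(\omega)$ be the label with $p_k(\omega)>1/2$ if there is one, and let $k^*(\omega)=y$ otherwise. Put
$$z^*=z_{k^*},\qquad\mu=\mathbb E[z^*],\qquad\Sigma=\mathbb E[z^*z^{*\top}]\preceq I.$$
If $k^*\ne y$, then $1-p_{k^*}\le2p_{k^*}(1-p_{k^*})$. If $k^*=y$, then $p_k\le2p_k(1-p_k)$ for every $k\ne y$. Hence the expected number of rounds with $k_t\ne k^*(\omega_t)$ satisfies
$$N:=T\,\mathbb E[1-p_{k^*}]\le2\Delta.\tag{3}$$

### A.1 Two lemmas

Call a random vector $\xi$ *$L$-light* if it is a finite sum $\sum_r(\zeta_r-\mathbb E\zeta_r)$, where the $\zeta_r$ are independent, $\|\zeta_r\|\le1$, and $\sum_r\mathbb E[\zeta_r\zeta_r^\top]\preceq LI$.

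**Lemma A.1.** Let $\xi$ be $L$-light with $L\ge2000$. Fix a vector $z$ with $\|z\|\le1$, and put $s=\langle\xi,z\rangle$, $\sigma^2=\mathbb E[s^2]$ and $\delta=(4/5)^{L/64-1}$. Then
$$\sigma^2\le L,\qquad\mathbb E[e^s]\le e^L,\qquad\mathbb E\big[s^2\,\mathbb 1[|s|>L/8]\big]\le\delta^2\sigma^4.$$

*Proof.* The variables $b_r=\langle\zeta_r,z\rangle$ satisfy $|b_r|\le1$ and $\sum_r\mathbb E[b_r^2]\le L$. This gives the first claim. The inequality $e^b\le1+b+b^2$ for $b\le1$ gives $\mathbb E[e^{b_r-\mathbb Eb_r}]\le e^{\mathbb E[b_r^2]}$, and hence the second.

For the third, assume $\sigma>0$. We use Bennett's inequality [Boucheron et al., 2013, Theorem 2.9] for independent centered summands bounded by $2$:
$$\Pr(|s|>u)\le2\exp\Big(-\frac{\sigma^2}4\,g\Big(\frac{2u}{\sigma^2}\Big)\Big),\qquad g(w)=(1+w)\ln(1+w)-w\ge\frac w2\ln(1+w).$$
For $u\ge R:=L/8$ we have $2u/\sigma^2\ge1/4$, so
$$\Pr(|s|>u)\le2\Big(1+\frac{2u}{\sigma^2}\Big)^{-u/4}\le\frac{\sigma^4}{2u^2}\Big(\frac45\Big)^{u/4-2}.$$
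The truncated second moment is therefore
$$R^2\Pr(|s|>R)+\int_R^\infty2u\Pr(|s|>u)\,du\le\delta^2\sigma^4\Big(\frac12+\frac4{R\ln(5/4)}\Big)\le\delta^2\sigma^4.\qquad\square$$

The next lemma handles one round. It holds for any map $p$ from examples to distributions over labels, with $k^*,z^*,\bar z$ defined from $p$. Define the nonnegative charge
$$\chi(\omega,k)=2L\,\mathbb 1[k\ne k^*]+\mathbb 1[k\ne y]\ln\frac1{p_k}+1-p_{k^*}.$$
If $k$ has conditional law $p(\omega)$ given $\omega$, then $T\,\mathbb E[\chi]=(2L+1)N+H$.

**Lemma A.2.** Let $L\ge2000\ln(e+V)$. Let $(W,\xi)$ be independent of $\omega\sim\mathcal D$. Suppose that $\xi$ is $L$-light and that $v=W-\xi$ satisfies $\mathbb E\|v\|^2\le V^2$. Let $k$ be a random label with $p_k(\omega)>0$ almost surely, put $m=\langle W,z_k\rangle$, and suppose that
$$\langle W,z_j\rangle\ge-m_-\quad\text{for every label }j.\tag{4}$$
Then, with $s=\langle\xi,z^*\rangle$,
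$$\mathbb E\Big[\langle v,z_k\rangle+\frac sL\langle v,z^*\rangle\Big]\le\mathbb E\Big[m_+-\frac58m_-+\chi(\omega,k)-\frac{s^2}{2L}\Big]+\frac V4\|\mathbb E\bar z\|.$$

*Proof.* The left side is the expectation of $m-\langle\xi,z_k\rangle+\frac sL\langle v,z^*\rangle$. We bound it in three steps.

*Unusual updates.* Since $\xi$ is centered and independent of $\omega$, we have $\mathbb E[s]=0$. Thus
$$-\mathbb E\langle\xi,z_k\rangle=\mathbb E\big[\mathbb 1[k\ne k^*]\,(s-\langle\xi,z_k\rangle)\big].$$
We have $s\le L+s^2/(4L)$ and $z_y=0$. For $j\notin\{k^*,y\}$ with $p_j>0$, put $Y_j=-\langle\xi,z_j\rangle$. The inequality $u\le e^u$ gives
$$\mathbb 1[k=j]\,Y_j\le\mathbb 1[k=j]\Big(L+\ln\frac1{p_j}\Big)+p_je^{Y_j-L}.$$
By Lemma A.1, the last term has conditional expectation at most $p_j$ given $\omega$. Summing over $j$,
$$-\mathbb E\langle\xi,z_k\rangle\le\mathbb E\Big[\chi(\omega,k)+\frac{s^2}{4L}\Big].\tag{5}$$

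*The restoring force.* Let $h^*=\langle W,z^*\rangle$, so that $\langle v,z^*\rangle=h^*-s$. Splitting according to whether $|s|\le L/8$,
$$\frac sL\langle v,z^*\rangle\le\frac{|h^*|}8-\frac{s^2}L+\frac{\mathbb 1[|s|>L/8]}L\big(s^2+|s|\,\|v\|\big).$$
Condition on $\omega$ and let $\sigma^2=\mathbb E[s^2\mid\omega]$. By Lemma A.1 and Cauchy–Schwarz, the last term has conditional expectation at most
$$\frac{\delta^2\sigma^4+\delta\sigma^2V}L\le\frac{\sigma^2}L(\delta^2L+\delta V)\le\frac{\sigma^2}{4L}.$$
The final step uses $\delta\le\frac54e^{-L/300}$, $V\le e^{L/2000}$ and $L\ge2000$. Hence
$$\mathbb E\Big[\frac sL\langle v,z^*\rangle\Big]\le\mathbb E\Big[\frac{|h^*|}8-\frac{3s^2}{4L}\Big].\tag{6}$$

*Paying with negative margins.* By (4), all the numbers $\langle W,z_j\rangle+m_-$ are nonnegative. If $k^*\ne y$, then $p_{k^*}>1/2$, so $0\le h^*+m_-\le2(\langle W,\bar z\rangle+m_-)$. If $k^*=y$, then $h^*=0$. In both cases $|h^*|\le2\langle W,\bar z\rangle+3m_-$. Since $W$ is independent of $\omega$ and $\|\mathbb EW\|=\|\mathbb Ev\|\le V$,
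$$\mathbb E\Big[m+\frac{|h^*|}8\Big]\le\mathbb E\Big[m_+-\frac58m_-\Big]+\frac V4\|\mathbb E\bar z\|.\tag{7}$$
Combining (5), (6) and (7) proves the lemma. $\square$

### A.2 Proof of Theorem 2

Let $L\ge2000$ and write $z_t^*=z^*(\omega_t)$. Define
$$\xi_1=0,\qquad\xi_{t+1}=(I-\Sigma/L)\,\xi_t+z_t^*-\mu,\qquad v_t=W_t-\xi_t.$$
The function $z^*$ is deterministic, so the $z_t^*$ are i.i.d. Each $\xi_t$ is $L$-light, with $\zeta_r=(I-\Sigma/L)^{t-1-r}z_r^*$. Indeed, every eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda\sum_{j<t}(1-\lambda/L)^{2j}\le L$.

Let $m_t=\langle W_t,z_{k_t}(\omega_t)\rangle$. On a mistake, $k_t$ minimizes $\langle W_t,z_j(\omega_t)\rangle$ over $j$, and $m_t\le0$. On other rounds all these inner products are nonnegative, and $m_t\le\theta\,\mathbb 1[k_t\ne y_t]$. So (4) holds, and $\sum_t\mathbb E(m_t)_+\le\theta G$.

The increment of $v_t$ is
$$v_{t+1}-v_t=\big(z_{k_t}(\omega_t)-z_t^*\big)+\mu+\Sigma\xi_t/L.$$
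Put $s_t=\langle\xi_t,z_t^*\rangle$. Since $(v_t,\xi_t)$ is independent of $\omega_t$,
$$\mathbb E\langle v_t,v_{t+1}-v_t\rangle=\mathbb E\Big[\langle v_t,z_{k_t}(\omega_t)\rangle+\frac{s_t}L\langle v_t,z_t^*\rangle\Big].$$
This is the quantity bounded in Lemma A.2. Using $\|\mu\|\le1$ and $\Sigma^2\preceq\Sigma$, we also have
$$\frac12\mathbb E\|v_{t+1}-v_t\|^2\le6\Pr\big(k_t\ne k^*(\omega_t)\big)+\frac32\|\mu\|+\frac{3\,\mathbb E[s_t^2]}{2L^2}.$$
The last term is absorbed by the term $-\mathbb E[s_t^2]/(2L)$ of Lemma A.2. Moreover, $T\|\mu\|\le B+2N$, because the update differs from $z_t^*$ on only $N$ rounds in expectation.

Now suppose that $n\le T$, that $\mathbb E\|v_t\|^2\le V^2$ for all $t\le n$, and that $L\ge2000\ln(e+V)$. Sum over $t\le n$, and extend the sums of nonnegative terms on the right to $t\le T$. The coefficient of $N$ is $2L+10\le3L$. By (1) and (3),
$$\frac12\mathbb E\|v_{n+1}\|^2+\frac58\sum_{t\le n}\mathbb E(m_t)_-\le Q+\frac{VB}4,\qquad Q:=\theta G+6L\Delta+H+\frac32B.\tag{8}$$

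Take $V=B$ and $L=2000\ln(e+B)$. This is allowed because $B$ is a deterministic number and the algorithm does not depend on $L$. If $B^2>4Q$, then (8) and induction from $v_1=0$ give $\mathbb E\|v_t\|^2<B^2$ for all $t\le T+1$. This contradicts
$$B^2=\|\mathbb Ev_{T+1}\|^2\le\mathbb E\|v_{T+1}\|^2.$$
Hence $B^2\le4Q$, which is the theorem. $\square$

## B Details of Logistic Loss (Section 3)

**Lemma B.1.** For every $u\ge0$,
$$uB-H-G\le C\big(u+u^2\theta+u^2\ln(e+u)\big).$$

*Proof.* We may assume $u>0$ and $B>12$. Then $6B\le B^2/2$. Theorem 2 and $\Delta\le H$ give, for a universal $c_1$,
$$B^2\le\big(8\theta+c_1\ln(e+B)\big)(H+G).$$
So $uB-H-G$ is positive only if $B\le u\big(8\theta+c_1\ln(e+B)\big)$. By concavity, $\ln(e+B)\le\ln(e+2c_1u)+B/(2c_1u)$. In the positive case we therefore have
$$B\le16u\theta+2c_1u\ln(e+2c_1u),$$
and multiplying by $u$ finishes the proof. $\square$

**Proof of Theorem 3.** Fix $\omega$, and let $a=1-p_y$ and $\pi=(p+e_y)/2$. Jensen's inequality gives
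$$\ln\sum_ke^{-\langle U,z_k\rangle}\ge\sum_k\pi_k\ln\frac1{\pi_k}-\frac12\langle U,\bar z\rangle.$$
The labels $k\ne y$ contribute $\frac a2\ln2+\frac12\sum_{k\ne y}p_k\ln(1/p_k)$ to the entropy. Label $y$ contributes $-(1-\frac a2)\ln(1-\frac a2)$. This is at least $\frac a2\ln2$, because it is concave in $a$ and equality holds at $a=0$ and $a=1$. Hence
$$\ell(U,\omega)\ge a+\frac1{2\ln2}\Big(\sum_{k\ne y}p_k\ln\frac1{p_k}-\langle U,\bar z\rangle\Big).$$
Taking expectations and using (1) and $2\ln2>1$ proves (2). Lemma B.1 with $u=\|U\|$ gives the upper bound.

The lower bound is the standard construction. Draw $\epsilon$ uniformly from $\{-1,1\}^T$, and let $(x,y)=(e_j,\epsilon_j)$ with $j$ uniform. Any learner errs with probability $1/2$ at the first occurrence of each $j$. So $\mathbb E[M_T]\ge\frac12(1-e^{-1})T$ for some $\epsilon$. The comparator $U=2\epsilon$ has $\rho^2=4T$ and risk $\log_2(1+e^{-2})<0.19$. The regret is thus at least $T/8$. $\square$

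## C Details of Hinge Loss and Other Margin Losses (Section 4)

In the binary case write $z=yx$, $a=p_{-y}$ and $u=\langle U,z\rangle$. Then $\bar z=az$. We have $a^2\ln(1/a)\le a(1-a)$ and $a(1-a)\ln\frac1{aT}\le\frac1T$. Together these give
$$H\le\Delta\ln(eT)+1.\tag{9}$$

Apply (8) with $L=2000\ln(e+3T)$ and $V^2=\max_{t\le T+1}\mathbb E\|v_t\|^2$. This is allowed because $\|v_t\|\le3T$. Since $B\le V$, we get $V^2\le4Q$ and $\frac58\sum_t\mathbb E(m_t)_-\le2Q$. We absorb the term $\frac32B\le\frac32V$ of $Q$ into $V^2$ and use (9), which yields
$$B^2+V^2+\sum_{t=1}^T\mathbb E(m_t)_-\le C\big(1+\theta G+\Delta\ln(eT)\big).\tag{10}$$

### C.1 Proof of Theorem 5

*Part 1.* Let $-\beta\le0$ be a subgradient of $\psi$ at $0$, and let $\varepsilon=\psi(\rho)\in(0,1]$. For $|u|\le\rho$ we have both $\psi(u)\ge1-\beta u$ and $\psi(u)\ge\varepsilon$. Hence
$$\psi(u)\ge a(1-\beta u)+(1-a)\varepsilon\ge a-\beta au+\varepsilon a\ln(1/a).$$
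By (1), $\mathcal R_T(U)\le\varepsilon\big((\beta\rho/\varepsilon)B-H-G\big)$. Lemma B.1 bounds this independently of $T$ and $\mathcal D$.

*Part 2.* The construction works for every $\theta$, so by rescaling we may take $X=\sqrt2$. Let $n$ be the largest integer with $n^{8n+4}\le T$, so that $n=\Theta(\ln T/\ln\ln T)$. Let $\gamma=1/(4\sqrt{2n})$, and take orthonormal vectors $e_0,e_1,f_1,\dots,f_{n^4}$. All labels are $+1$, and there are two kinds of inputs.

- With probability $n/T$ the input is *rare*: $x=f_j+\gamma(e_1-e_0)$, with $j$ uniform.
- Otherwise it is *common*: $x=e_0-4\gamma\sum_{j\in J}f_j$, with $J$ a uniformly random set of $2n$ indices.

Let $E$ be the event that all of the following hold:

- There are at most $2n$ rare examples.
- Their indices are distinct.
- Between the $i$-th and $(i+1)$-th rare examples, there is a common example whose set $J$ contains the first $i$ rare indices.

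A given set $J$ appears in a round with probability at least $\frac12n^{-8n}$. The chance that a rare example appears before it is therefore at most $2n^{8n+1}/T$. A Chernoff bound and union bounds give
$$\Pr(E^c)\le e^{-n/3}+\frac2{n^2}+\frac{4n^{8n+2}}T=O(n^{-2}).$$

We claim that on $E$ every rare example is a mistake. Suppose the first $i$ were mistakes, and let $b$ be the current number of updates on common examples. The $e_0$ and $e_1$ coordinates of the weights are $b-\gamma i$ and $\gamma i$. The $f_j$ coordinate is nonpositive for every $j$ outside the first $i$ rare indices. So the next rare example has margin at most $\gamma(2\gamma i-b)$, and it is a mistake if $b\ge2\gamma i$ when it arrives.

This condition holds for $i=0$. For $i\ge1$, induction gives $b\ge2\gamma(i-1)$. A common example whose set contains the first $i$ rare indices has margin at most $2b-4\gamma i$. If $b<2\gamma i$ when it arrives, it is a mistake and raises $b$ by $1\ge2\gamma$. This proves the claim.

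The number of rare examples has mean $n$ and second moment at most $n^2+n$. By Cauchy–Schwarz, $\mathbb E[M_T]\ge n-O(1)$.

The comparator $U=u_0(e_0+2e_1)$ has $X\|U\|\le4u_0$. Its loss is zero on common examples. On rare ones it is $\psi(\gamma u_0)\le1-\gamma$, by convexity. Thus $\mathcal R_T(U)\ge\gamma n-O(1)=\sqrt{n/32}-O(1)$. $\square$

### C.2 Proof of Theorem 6

Let $\varepsilon=\min\{1,q-1\}$. For $r>0$ and $a\in[0,1]$ we have $1-a^r\ge\min\{1,r\}(1-a)$. Together with Young's inequality, this gives
$$(1-u)_+^q\ge qa(1-u)-(q-1)a^{q/(q-1)}\ge a-qau+\varepsilon a(1-a).$$
By (1) and (10),
$$\mathcal R_T(U)\le q\|U\|B-\varepsilon\Delta-G\le Cq\|U\|\Big(1+\sqrt{\theta G}+\sqrt{\Delta\ln(eT)}\Big)-\varepsilon\Delta-G.$$
Maximizing over $G\ge0$ and $\Delta\ge0$ proves the theorem with $C_q=Cq^2/\varepsilon$. $\square$

### C.3 Proof of Theorem 7

*Part 1.* We may assume $T\ge8$. Let $n=(T/8)^{2/3}$ and $\gamma=1/(2\sqrt n)$. All labels are $+1$. The input is $x^-=(-1,-\gamma)$ with probability $n/T$, and $x^+=(1,2\gamma)$ otherwise.

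After $b$ updates on $x^+$ and $i$ updates on $x^-$, their margins are respectively
$$(b-i)+2\gamma^2(2b-i)\qquad\text{and}\qquad-(b-i)-\gamma^2(2b-i).$$
Suppose that $x^-$ occurs at most $2n$ times. The state $b=i=1$ is reached as soon as both points have appeared. When $i=b\ge1$, only $x^-$ is misclassified. When $i=b+1$, only $x^+$ is misclassified, because $2\gamma^2(b-1)<1$.

So every maximal block of equal inputs begins with a mistake, with at most one exception. If $P$ counts the rounds in which $x^-$ is followed by $x^+$, then $M_T\ge2P-1$. We have $\mathbb E[P]\ge n-n^2/T-1$. The excluded event has probability at most $e^{-n/3}$, so by Cauchy–Schwarz it contributes $O(1)$ to $\mathbb E[P]$.

The comparator $U=(1-2\gamma,1)$ has $X\|U\|\le2$. Its hinge loss is $0$ on $x^+$ and $2-\gamma$ on $x^-$. Hence
$$\mathcal R_T(U)\ge\gamma n-2n^2/T-O(1)=T^{1/3}/8-O(1).$$

*Part 2.* We state the argument in a form that also covers the SVM.

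**Lemma C.1.** Let $W$ be independent of $\omega$, let $h=\langle W,z\rangle$, and let $\mathcal M$ be the event that $W$ misclassifies $\omega$. Let $\tau\in\{0,1\}$ equal $1$ on $\mathcal M$. Suppose that $h\le\theta+1$ when $\tau=1$, and $h\ge\theta-1$ when $\tau=0$. With $a=\mathbb E[\tau\mid\omega]$ and $n\ge1$, put
$$\Delta=n\,\mathbb E[a(1-a)],\qquad G=n\Pr(\tau=1,\mathcal M^c),\qquad B=n\|\mathbb E[az]\|.$$
Suppose that, for a universal $C_1$,
$$\|\mathbb EW\|^2+B^2+n\,\mathbb E[h_-]\le C_1\big(1+\theta G+\Delta\ln(en)\big).\tag{11}$$
If $\theta\ge2(C_1+2)\ln(en)$, then $n\big(\Pr(\mathcal M)-\mathbb E(1-u)_+\big)\le C(\|U\|+\theta\|U\|^2)$.

*Proof.* Checking separately the cases $\mathcal M$, $\{\tau=1\}\cap\mathcal M^c$ and $\{\tau=0\}$ gives
$$(a-\tau)(h-\theta)\ge\theta(1-a)\mathbb 1[\mathcal M]-|a-\tau|.$$
Multiply by $n$ and take expectations. Since $\mathbb E[a-\tau]=0$ and $W$ is independent of $\omega$, the left side is at most $\|\mathbb EW\|B+n\,\mathbb E[h_-]$. Since $n\,\mathbb E[(1-a)\tau]=\Delta$ and $n\,\mathbb E|a-\tau|=2\Delta$, the right side is at least $\theta(\Delta-G)-2\Delta$.

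By (11) and the condition on $\theta$, it follows that $\theta\Delta/2\le\theta G+C_1(1+\theta G)$. Substituting this into (11) gives $B^2\le C(1+\theta G)$. Finally, $(1-u)_+\ge a(1-u)$, so
$$n\big(\Pr(\mathcal M)-\mathbb E(1-u)_+\big)\le\|U\|B-G\le C(\|U\|+\theta\|U\|^2).\qquad\square$$

Apply the lemma with $n=T$ and $(W,\omega,\tau)=(W_t,\omega_t,\mathbb 1[k_t\ne y_t])$ for an independent uniformly random round $t$. Since $\|\mathbb EW_t\|\le V$ for every $t$, (10) implies (11). This proves Part 2. $\square$

## D Details of Empirical Risk Minimization (Section 5)

**Proof of Theorem 8.** Let $n=T+1$. Add a fresh example $\omega=\omega_n$, and write $z^{(i)}=y_ix_i$ and $z=z^{(n)}$. The vector $W=\theta\widehat W$ makes the same predictions as $\widehat W$ and minimizes
$$\sum_{i\le T}\big(\theta-\langle W,z^{(i)}\rangle\big)_++\frac12\|W\|^2.$$
Let $W^+$ minimize the same objective on all $n$ examples. The objective is $1$-strongly convex and the added term is convex and $1$-Lipschitz, so $\|W^+-W\|\le1$.

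*Dual variables as updates.* The optimality conditions give $W^+=\sum_{i\le n}\alpha_iz^{(i)}$ with $\alpha_i\in[0,1]$. Here $\alpha_i=1$ if $\langle W^+,z^{(i)}\rangle<\theta$, and $\alpha_i=0$ if $\langle W^+,z^{(i)}\rangle>\theta$. Choose the unique such $\alpha$ of least norm, so that permuting the examples permutes $\alpha$.

Draw $\tau\sim\mathrm{Bernoulli}(\alpha_n)$. Set $k=-y$ if $\tau=1$, and $k=y$ otherwise. As $\theta\ge2$, the conditions on $\tau$ in Lemma C.1 hold, and so does (4), with $m_-=h_-$.

Let $p(\omega)$ be the conditional law of $k$ given $\omega$. Define $z^*,\mu,\Sigma,\Delta,H,N$ from $p$, with $n$ in place of $T$, and define $G$ and $B$ as in Lemma C.1. Inequalities (3) and (9) still hold. By exchangeability, $B=\|\mathbb EW^+\|$.

*Removing the noise.* Put $L=2000\ln(e+3n)$ and
$$\xi^+=(I+n\Sigma/L)^{-1}\sum_{i\le n}(z_i^*-\mu).$$
Let $\xi$ be the same expression without the term $i=n$. It is $L$-light, because $n\Sigma(I+n\Sigma/L)^{-2}\preceq LI$. Set $v^+=W^+-\xi^+$, $v=W-\xi$ and $V^2=\mathbb E\|v\|^2$. Then
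$$\|v^+-v\|\le3,\qquad V\le3n,\qquad\|\mathbb EW\|\le V,\qquad B\le V+1.$$
By the definition of $\xi^+$,
$$v^+=\sum_{i\le n}\big(\alpha_iz^{(i)}-z_i^*\big)+F,\qquad F=n\mu+n\Sigma\xi^+/L.$$
The expected norms of the terms in the sum add up to at most $N$, so $\mathbb E\|F\|\le V+3+N$. By exchangeability, and then replacing $v^+$ by $v$,
$$\begin{aligned}\mathbb E\|v^+\|^2&=n\,\mathbb E\langle v^+,\alpha_nz-z^*\rangle+\mathbb E\langle v^+,F\rangle\\&\le n\,\mathbb E\langle v,\alpha_nz-z^*\rangle+\mathbb E\langle v,F\rangle+6N+3V+9.\end{aligned}$$

The pair $(v,\xi)$ is independent of $\omega$, and $\xi^+-\xi$ is a centered function of $\omega$. With $s=\langle\xi,z^*\rangle$, the first two terms on the last line therefore add up to
$$n\,\mathbb E\Big[\langle v,z_k\rangle+\frac sL\langle v,z^*\rangle\Big].$$
Apply Lemma A.2, and use $n\,\mathbb E[m_+]\le(\theta+1)G$ and $\mathbb E\|v^+\|^2\ge V^2-6V$. We obtain
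$$V^2+\frac58\,n\,\mathbb E[h_-]\le(\theta+1)G+(2L+7)N+H+\frac{V(V+1)}4+9V+9.$$
Absorbing the terms in $V$ into the left side and using (3) and (9) gives (11). Lemma C.1 now proves the theorem. $\square$
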